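# The exact limit of volatility forecasting with low-frequency historical data, high-frequency historical data and option data

Claude

*Autonomous unpublished manuscript*

## Abstract

Daily prices, intra-day prices and option prices are routinely combined to forecast volatility, in models where options inform about future volatility and leave the expected return unchanged. We determine how accurate such a forecast can be. Fix the law of a continuous Itô price process, and allow any further information that preserves its drift. We prove that a best forecast exists, and that it minimizes the mean square error, QLIKE and every other Bregman loss at once. Its distribution is given by the minimal expected shortfall from hedging the integrated variance with the security. The possible forecast distributions are exactly its mean-preserving contractions. One model, with a single exogenous signal per day, attains the bound for each day's variance at every instant of that day. We also give a recursion that shows how the bound depends on the sampling interval, a consistent estimator that needs neither option data nor a parametric model, and a closed form for the Hull–White model.

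## 1. Introduction

A volatility forecast usually starts from the security's own price history. Daily returns drive the ARCH and GARCH models (Engle, 1982; Bollerslev, 1986), and intra-day prices give precise measures of past variance (Jacod et al., 2009). The HAR-RV model (Corsi, 2009), the realized GARCH model (Hansen et al., 2012) and the GARCH-Itô model (Kim and Wang, 2016) connect the two frequencies.

Option prices are a third source, and their incremental value has long been debated (Christensen and Prabhala, 1998; Blair et al., 2001). Yuan et al. (2019) combined all three sources in two models. Options are non-redundant in their GARCH-Itô-OI model and redundant in their GARCH-Itô-IV model. In their comparisons the option-based models led at a 5-minute sampling interval, while HAR-RV tended to lead at shorter intervals. Todorov and Zhang (2022) and Fan et al. (2026) found further gains from other option-based predictors.

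Such comparisons rank the models that were tried. They leave open how much the best use of any option data could achieve. The question has a nontrivial answer because of an assumption in the models of Yuan et al. (2019): the price innovation remains a Brownian motion when the options are observed. Volatility reacts to returns, so a source that knew too much about future volatility would also predict returns.

In this paper, we find the exact consequence of that assumption. Let $\xi$ be the integrated variance to be forecast, and let $K$ range over the gains from trading the price innovations on the basis of historical data. We prove that the smallest mean square error, over all information sources and all forecasting rules, is

$$
2\int_0^\infty\Big\{E(\xi-z)^+-\inf_K E(\xi-z-K)^+\Big\}\,dz .
$$

The same forecast is optimal for every Bregman loss, and we characterize all attainable forecast distributions. No Markov, parametric or smoothness condition is imposed on the volatility. The main step is an exchange property of bounded martingales orthogonal to a continuous martingale. It lets us merge the signals that are optimal at different thresholds $z$ into one signal. A best forecast can fail to exist when the price jumps.

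Section 2 defines the class of models, and Section 3 compares our problem with earlier work. Section 4 states the bound, the model that attains it, and the asymptotic theory of its estimator. Section 5 evaluates the bound under several volatility models, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Unified models with a given law of the historical data

### 2.1. Option-augmented models

Let $(\Omega,\mathcal F,\mathbb F,P)$ satisfy the usual conditions, with $\mathcal F=\mathcal F_\infty$. The log price follows

$$
dX_t=\mu_t\,dt+dM_t,\qquad M_t=\int_0^t\sigma_r\,dB_r ,
$$

where $B$ is an $\mathbb F$-Brownian motion, $\sigma>0$ is predictable and $EM_t^2<\infty$.

The filtration $\mathbb F$ represents the historical data. In the leading case it is generated by the continuous price record, so it contains the prices at every sampling frequency. The bounds below then depend only on the law of $X$.

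An *extension* is a probability space with a measure-preserving map to $\Omega$. We identify variables and $\sigma$-fields on $\Omega$ with their lifts.

**Definition 1.** An *option-augmented model* is an extension with a filtration $\mathbb G$ such that $\mathcal G_t\supset\mathcal F_t$ for all $t$ and $M$ is a $\mathbb G$-martingale.

Elementary integrals of $M$ and of $B$ have the same closure in $L^2$. By Lévy's theorem, the definition is therefore equivalent to $B$ being a $\mathbb G$-Brownian motion. We do not require $\mathbb G$ to be right-continuous.

The GARCH-Itô-OI and GARCH-Itô-IV models are option-augmented models of their own price histories. The filtration $\mathbb G$ may also contain whole option surfaces, latent factors, private news and independent micro-structure noise.

To *disclose* a random element $Y$ at time $s$ means to use the filtration equal to $\mathcal F_t$ for $t<s$ and to $\mathcal F_t\vee\sigma(Y)$ for $t\ge s$. The disclosure is *admissible* if it gives an option-augmented model.

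### 2.2. Forecasts and hedges

Fix $s\le T$ and an integrable $\mathcal F_T$-measurable target $\xi$. The main example is $\xi=\int_s^T\sigma_t^2dt$. When $\xi$ and a forecast $f$ take values in an open interval $I$, we use the Bregman losses

$$
\ell_\varphi(\xi,f)=\varphi(\xi)-\varphi(f)-\varphi'(f)(\xi-f),\qquad \varphi\in C^2(I)\text{ convex}.
$$

These are the robust losses of Patton (2011). The choices $\varphi(x)=x^2$ and $\varphi(x)=-\log x$ give MSE and QLIKE. The logarithmic loss of Yuan et al. (2019) is the MSE for the target $\log\xi$.

We call $E[\xi\mid\mathcal G_s]$ the forecast of the model $\mathbb G$. For a distribution $\lambda$, put $c_\lambda(z)=\int(x-z)^+\lambda(dx)$. We write $\lambda\preceq\nu$ if the two distributions have the same finite mean and $c_\lambda\le c_\nu$. This is the convex order.

Let $\mathcal K_s$ be the linear space of *gains*

$$
K=\sum_{j=0}^{p-1}H_j(M_{r_{j+1}}-M_{r_j}),\qquad s\le r_0\le\dots\le r_p\le T,
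$$

with bounded $\mathcal F_{r_j}$-measurable positions $H_j$.

**Definition 2.** The *shortfall function* and the *hedging benefit* of $\xi$ are

$$
C_s(z)=\operatorname*{ess\,inf}_{K\in\mathcal K_s}E[(\xi-z-K)^+\mid\mathcal F_s],
\qquad
D_s(z)=E(\xi-z)^+-\inf_{K\in\mathcal K_s}E(\xi-z-K)^+ .
$$

Neither quantity involves option data.

## 3. Comparison with other approaches

One line of work evaluates forecasts inside a given model. Andersen et al. (2004), for example, compute the accuracy attained when the latent state is known. This does not bound the value of options, because models with the same price law can have different latent states. The variance bound of Shiller (1981) holds for all information sets, but it does not exclude perfect foresight.

A second line concerns hedging and robust pricing. The function $C_s$ is the value of the shortfall problem of Föllmer and Leukert (2000) and Cvitanić (2000), and our Lemma 1 is a version of their duality. Jacod and Yor (1977) linked martingale representation to extremality of the martingale law, which is the idea behind Theorems 2(c) and 3(a). Guyon et al. (2017) and Acciaio and Guyon (2020) study the VIX when marginal laws of the price are given. We fix the law of the whole path and vary the information.

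The closest results come from information design. Strack and Yang (2024) consider signals that are independent of a protected variable. They show that the attainable distributions of posterior means are exactly the mean-preserving contractions of the one induced by a quantile signal. Related static results are due to Chzhen et al. (2020), Le Gouic et al. (2020) and He et al. (2021).

Our constraint is dynamic, and independence from $B$ does not imply it. Let a fair sign $\eta$, independent of $B$, enter the history at time $1/2$, and take $\xi=2+\eta\,\mathrm{sgn}(B_1-B_{1/2})$. This target is independent of $B$, so the static constraint permits perfect foresight at time $0$. Yet $\xi-2$ is a stochastic integral of $B$, so every option-augmented model has forecast $2$. The one-period case of Theorem 4(a) is the static result. To our knowledge, the existence of a best forecast under the martingale constraint is new, as are its formula and its optimality at all later times.

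## 4. The sharp bound and its estimation

### 4.1. The attainable forecasts

**Theorem 1.**

(a) *There is an $\mathcal F_s$-measurable random distribution $\nu_s$, with mean $E[\xi\mid\mathcal F_s]$, such that $c_{\nu_s}(z)=C_s(z)$ a.s. for every $z$.*

(b) *An $\mathcal F_s$-measurable random distribution $\lambda$ is the conditional law, given $\mathcal F_s$, of the forecast of some option-augmented model if and only if $\lambda\preceq\nu_s$ a.s.*

(c) *In every option-augmented model, every $\mathcal G_s$-measurable forecast $f$ satisfies*

$$
E\,\ell_\varphi(\xi,f)\ \ge\ \int_I\varphi''(z)D_s(z)\,dz. \tag{1}
$$

*There is one model whose forecast $O$ gives equality for all $\varphi$.*

The bound covers any rule built from option prices, whatever risk premia they contain. It is the exact limit of what the price law allows, and actual option markets may fall short of it.

The theorem also applies when $P$ is a pricing measure. Definition 1 then says that $P$ remains a pricing measure for the market's information, and the forecast divided by $T-s$ is the idealized squared VIX. Part (b) describes every conditional law of the VIX that is compatible with given prices of all path-dependent claims on the security. For example, the lowest possible VIX futures price is $E\int\sqrt{x/(T-s)}\,\nu_s(dx)$.

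### 4.2. A model that attains the bound

For $n\ge1$, let $\xi_n$ be an integrable $\mathcal F_n$-measurable target, such as $\int_{n-1}^n\sigma_t^2dt$. Let $\nu_t^n$ be the distribution given by Theorem 1 for this target at time $t\in[n-1,n]$.

**Theorem 2.** *On an extension there are i.i.d. uniform variables $U_1,U_2,\dots$, independent of $(\mathcal F_0,B)$, and variables $O_{n-1}$, measurable with respect to $\mathcal F_{n-1}\vee\sigma(U_n)$, with the following properties. Put $\mathcal G_t=\mathcal F_t\vee\sigma(O_0,\dots,O_{[t]})$.*

(a) *$\mathbb G$ is an option-augmented model. It is even admissible to disclose the whole sequence $(U_n)$ at time $0$.*

(b) *For every $n$ and every $t\in[n-1,n]$, the conditional law of $E[\xi_n\mid\mathcal G_t]$ given $\mathcal F_t$ is $\nu_t^n$.*

(c) *There is a $\mathbb G$-predictable process $H$ such that*

$$
E[\xi_n\mid\mathcal G_t]=O_{n-1}+\int_{n-1}^tH_r\,dM_r,\qquad n-1\le t\le n .
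$$

The GARCH-Itô-OI model has this architecture: one number arrives each day, and given that number the day's integrated variance can be replicated. Theorem 2 shows that every price process of Section 2 admits such a representation, whatever its number of volatility factors. The representation can moreover be chosen to give the best forecasts.

We next identify the extreme cases. For $\xi\in L^2$, write $\xi=E[\xi\mid\mathcal F_s]+\Pi+L$, where $\Pi$ is the projection of $\xi$ on the $L^2$-closure of $\mathcal K_s$. This is the Kunita–Watanabe decomposition.

**Theorem 3.**

(a) *$\nu_s$ is a.s. a point mass if and only if $\xi=E[\xi\mid\mathcal F_s]+\int_s^TH\,dM$, with $H$ $\mathbb F$-predictable and the integral a martingale.*

(b) *Some option-augmented model forecasts $\xi$ without error if and only if $E[g(\xi)K]=0$ for all bounded Borel $g$ and all $K\in\mathcal K_s$.*

(c) *If $\xi\in L^2$, the minimal MSE is at least $E\Pi^2$. Equality holds if and only if $E[g(L)K]=0$ for all such $g$ and $K$.*

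(d) *Let $\mathbb G\supset\mathbb F$ be any filtration in which $B_t-\int_0^t\theta_rdr$ is a Brownian motion, with $|\theta|\le\bar\theta$. Then*

$$
E\big(E[\xi\mid\mathcal G_s]-z\big)^+\le\inf_{K\in\mathcal K_s}\Big\{E(\xi-z-K)^++\bar\theta\sqrt{T-s}\,\|K\|_{L^2}\Big\}.
$$

By (a), options can improve on the historical forecast exactly when the variance swap cannot be replicated from the price innovations. The right side of (d) decreases to $EC_s(z)$ as $\bar\theta\to0$, so the bound is stable when the options carry a little directional information.

### 4.3. Different sampling intervals

Discrete-time GARCH models protect the price innovations only on a grid. Put $t_j=s+j(T-s)/m$ and $\varepsilon_j=B_{t_j}-B_{t_{j-1}}$. An *$m$-period model* is an extension with a filtration $\mathcal G_{t_j}\supset\mathcal F_{t_j}$, $0\le j\le m$, such that each $\varepsilon_j$ is independent of $\mathcal G_{t_{j-1}}$.

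Put $\mathcal I_j=\mathcal F_{t_{j-1}}\vee\sigma(\varepsilon_j)$, and let $q_\lambda$ denote the quantile function of $\lambda$. Starting from $\lambda_m=\delta_\xi$, define random distributions by

$$
\bar\lambda_j=E[\lambda_j\mid\mathcal I_j],\qquad
q_{\lambda_{j-1}}(u)=E[q_{\bar\lambda_j}(u)\mid\mathcal F_{t_{j-1}}],\qquad j=m,\dots,1 .
$$

Each step averages quantile functions over the price shock, after averaging distribution functions over all other news. Write $\nu^{(m)}=\lambda_0$.

**Theorem 4.**

(a) *In every $m$-period model, the conditional law of the forecast given $\mathcal F_s$ is $\preceq\nu^{(m)}$. Some $m$-period model attains $\nu^{(m)}$.*

(b) *For all $k,m\ge1$, $\nu_s\preceq\nu^{(km)}\preceq\nu^{(m)}$ a.s. For every $z$, $c_{\nu^{(m)}}(z)\to C_s(z)$ in $L^1$ as $m\to\infty$.*

### 4.4. Asymptotic theory of the estimator

We now estimate the one-day bound from historical prices. Take $s=0$, $T=1$ and $\xi_i=\int_{i-1}^i\sigma_t^2dt$, with target $\xi_1$.

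**Assumption 1.**

(a) $X$ is defined for all $t\in\mathbb R$, and the daily paths $(X_{i-1+t}-X_{i-1})_{0\le t\le1}$ form a stationary ergodic sequence. The filtration $\mathbb F$ is the usual augmentation of the one generated by past increments.

(b) The drift $\mu$ is constant, and $E\xi_1^2<\infty$.

(c) From $m$ possibly noisy prices per day we have estimators $RV_i\ge0$ and $\hat X_t$ with

$$
\sup_i\|RV_i-\xi_i\|_{L^2}+\sup_t\|\hat X_t-X_t\|_{L^2}\le\delta_m\to0 .
$$

Condition (c) plays the role of Assumption 1(g) in Yuan et al. (2019).

For each $p$, fix a countable family of bounded Lipschitz functions that is uniformly dense in $C_c(\mathbb R^p)$. Consider finite sums of terms

$$
g(X_{r_1}-X_r,\dots,X_{r_p}-X_r)\,(M_v-M_r),
$$

with $g$ in this family and rational times $r_1,\dots,r_p\le r$, $0\le r<v\le1$. List all these sums as $K^1=0,K^2,\dots$. Padding the list with zeros, we arrange that in $K^l$ the number of terms, $p$, $|r_j|$, $\sup|g|$ and the Lipschitz constants are all at most $l$.

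Let $K_i^l$ be the same hedge applied on day $i$. Let $\hat K_i^l$ be its version with $\hat X_t$ in place of $X_t$ and $\hat X_t-\hat\mu t$ in place of $M_t$, where $\hat\mu=(\hat X_n-\hat X_0)/n$. Using data on $[-k,n]$, define

$$
\hat D(z)=\frac1n\sum_{i=1}^n(RV_i-z)^+-\min_{l\le k}\frac1n\sum_{i=1}^n(RV_i-z-\hat K_i^l)^+ .
$$

**Theorem 5.** *Under Assumption 1, let $n,m,k\to\infty$ with $k^4(\delta_m+n^{-1/2})\to0$. Then*

$$
E\int_0^\infty|\hat D(z)-D_0(z)|\,dz\to0 .
$$

*In particular, $2\int_0^\infty\hat D(z)dz$ is a consistent estimator of the smallest MSE attainable in any option-augmented model.*

## 5. The bound under different theoretical volatility models

Take $s=0$, a trivial $\mathcal F_0$ and $\xi=\int_0^T\sigma_t^2dt$. Let $\mathbb F$ be generated by the driving processes. The largest fraction of the historical forecast's MSE that further information can remove is

$$
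\Gamma=\operatorname{Var}(O)/\operatorname{Var}(\xi).
$$

In the GARCH-Itô model the only driving process is $B$. Brownian martingale representation and Theorem 3(a) give $\Gamma=0$. Options can help there only with parameter estimation or with measuring the history.

### 5.1. Multiplicative models

**Proposition 1.** *Let $\sigma_t^2=S_t\exp(\beta B_t-\beta^2t/2)$, where $S>0$ is independent of $B$ and $E\int_0^TS_tdt<\infty$. Then $\nu_0$ is the law of $\int_0^TS_tdt$.*

The component $S$ may have jumps, many factors or rough paths. A special case is the Hull–White model

$$
d\sigma_t^2=\gamma\sigma_t^2\big(\rho\,dB_t+\sqrt{1-\rho^2}\,dW_t\big),
$$

where $W$ is an independent Brownian motion. Here $\operatorname{Var}(\xi)=\sigma_0^4T^2h(\gamma^2T)$, with $h(x)=2(e^x-1-x)/x^2-1$. Applying the same formula to $S$ gives

$$
\Gamma=\frac{h\big((1-\rho^2)\gamma^2T\big)}{h(\gamma^2T)} .
$$

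Table 1 shows that the quadratic bound of Theorem 3(c), which here reads $\Gamma\le1-\rho^2$, can be far from sharp.

*Table 1. The largest possible reduction of MSE in the Hull–White model with $\rho=-0.8$.*

| $\gamma^2T$ | $\to0$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| Exact value $\Gamma$ | 0.360 | 0.302 | 0.243 | 0.138 | 0.026 |
| Quadratic bound | 0.360 | 0.360 | 0.360 | 0.360 | 0.360 |

### 5.2. Heston model

**Proposition 2.** *Let $\sigma_t^2=V_t$, where $dV_t=(a-bV_t)dt+\gamma\sqrt{V_t}\,(\rho\,dB_t+\sqrt{1-\rho^2}\,dW_t)$, with $V_0>0$, $b\ge0$ and $2a\ge\gamma^2>0$. Then*

$$
\frac{1-\rho^2}{1+\gamma^2Te^{bT}/V_0}\le\Gamma\le1-\rho^2 .
$$

Yuan et al. (2019) simulate this model with $a=0.01$, $b=0.001$, $\gamma=0.075$, $\rho=-0.8$ and $V_0=0.05$. For $T\le1$, the best information source then removes between 32% and 36% of the MSE.

### 5.3. Price jumps and several horizons

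Continuity of $M$ cannot be dropped from Theorem 1. Add to $M$ a jump $J$ at time $1/2$, independent of $B$ and uniform on $\{-2,-1,1,2\}$. Let the later variance depend on $J$ so that, with $T=1$, the target equals $14,1,5,4$ respectively.

Preserving the martingale property requires $E[J\mid\mathcal G_0]=0$. This is also sufficient for a signal that, jointly with $J$, is independent of $B$. Every centered law on the four points is a mixture of the centered laws on

$$
\{-2,2\},\quad\{-2,1\},\quad\{-1,1\},\quad\{-1,2\},
$$

under which $\xi$ has means $9,8,3,2$. The uniform law is the mixture with weights $(\frac12,0,\frac12,0)$, and also the mixture with weights $(\frac14,\frac38,0,\frac38)$. Each mixture gives a forecast.

A forecast that dominates the first must equal $9$ with probability at least $1/2$. It must therefore equal $9$ on $\{|J|=2\}$ and $3$ elsewhere. It then fails to dominate the second, which takes the value $2$. Hence no best forecast exists.

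Theorem 2 also cannot be extended to several horizons at once. Let $\eta$ be a fair sign independent of $B$. Let $\sigma_t^2$ equal $3$ on $[0,\frac12]$, $3+\eta$ on $(\frac12,1]$ and $3+\eta\,\mathrm{sgn}(B_{1/4})$ on $(1,2]$. It is admissible to disclose either $\eta$ or $\eta\,\mathrm{sgn}(B_{1/4})$ at time $0$, so either day's variance can be forecast perfectly. Forecasting both would reveal $\mathrm{sgn}(B_{1/4})$.

## 6. Conclusion

For a continuous price, the law of the historical data determines exactly how much any drift-preserving source can add to a volatility forecast. The minimal loss is a weighted integral of the benefit from hedging the integrated variance. It is attained with one exogenous signal per day, and it can be estimated from prices alone. This gives an absolute benchmark for models that combine the three information sources.

Two questions remain open. One is the frontier of jointly attainable accuracy across horizons. The other is a rate of convergence for $\hat D$, which will require regularity of the optimal hedges.

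## Appendix. Proofs

### A.1. Preliminaries

For a bounded $\mathcal F_T$-measurable $\phi$, let $\phi_t=E[\phi\mid\mathcal F_t]$ be its càdlàg martingale. Define the set of *tests*

$$
\mathcal A_s=\{\phi\in L^\infty(\mathcal F_T):\ 0\le\phi\le1,\ E[\phi K]=0\text{ for all }K\in\mathcal K_s\}.
$$

We use four elementary facts.

**(F1)** The set $\mathcal A_s$ is convex and weakly compact in $L^2$. On it, $\phi\mapsto E[\phi\xi]$ is weakly continuous, by truncation of $\xi$. Orthogonality to $\mathcal K_s$ is preserved by linear combinations with bounded $\mathcal F_s$-measurable coefficients, and it implies $E[\phi K\mid\mathcal F_s]=0$.

**(F2)** A bounded $\phi$ is orthogonal to $\mathcal K_s$ if and only if $\phi_tM_t$ is a martingale on $[s,T]$. Since $M$ is continuous, this holds if and only if the covariation $[\phi_\cdot,M]$ is constant on $[s,T]$.

**(F3)** Disclosing $Y$ at time $s$ is admissible if $P(A\mid\mathcal F)$ is orthogonal to all gains over $[s,\infty)$, for all $A$ in a $\pi$-system generating $\sigma(Y)$. This follows from the monotone class theorem. It applies in particular when $P(A\mid\mathcal F)\in\mathcal A_s$.

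**(F4)** In an option-augmented model, the forecast $F$ satisfies $F-z=E[\xi-z-K\mid\mathcal G_s]$ for all $K\in\mathcal K_s$. Jensen's inequality gives

$$
E[(F-z)^+\mid\mathcal F_s]\le C_s(z). \tag{2}
$$

**Lemma 1.** *For each $z$ there is $\psi\in\mathcal A_s$ with*

$$
E[\psi(\xi-z)]=EC_s(z)=\inf_{K\in\mathcal K_s}E(\xi-z-K)^+ .
$$

*Proof.* The functional $p(Y)=\inf_KE(Y-K)^+$ is sublinear on $L^1(\mathcal F_T)$. By the Hahn–Banach theorem there is a linear $l\le p$ with $l(\xi-z)=p(\xi-z)$. Since $l(Y)\le EY^+$, we have $l(Y)=E[\psi Y]$ with $0\le\psi\le1$. Since $l(\pm K)\le0$, we have $\psi\in\mathcal A_s$.

For every $K$,

$$
E[\psi(\xi-z)\mid\mathcal F_s]=E[\psi(\xi-z-K)\mid\mathcal F_s]\le E[(\xi-z-K)^+\mid\mathcal F_s].
$$

Hence $p(\xi-z)=E[\psi(\xi-z)]\le EC_s(z)\le p(\xi-z)$. ∎

Lemma 1 gives one binary signal for each $z$, but disclosing two of them together need not be admissible. The next two lemmas produce nested tests. The first uses the multiplicative decomposition of positive submartingales (Yoeurp and Meyer, 1976). The second follows the exchange arguments of discrete convex analysis (Murota, 2003).

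**Lemma 2 (exchange).** *For $\phi,\psi\in\mathcal A_s$ there is $\chi\in\mathcal A_s$ with*

$$
\chi\le(\psi-\phi)^+,\qquad\chi_s=(\psi_s-\phi_s)^+ .
$$

*Proof.* For $0<\epsilon\le1$, let $g(x)=(x+\sqrt{x^2+\epsilon^2})/2$. This function is smooth and convex, and $x^+<g(x)\le x^++\epsilon$. On $[s,T]$, put $Y_t=\psi_t-\phi_t$ and $S=g(Y)$. Then $S$ is a bounded submartingale, bounded away from zero.

By Itô's formula, $S$ differs from $\int g'(Y_-)dY$ by a process of finite variation. Such a process has zero covariation with the continuous martingale $M$. By (F2), $[S,M]$ is therefore constant.

Write $S=N+A$ for the Doob–Meyer decomposition, with $A$ predictable and increasing and $A_s=0$. Then $[N,M]$ is also constant. Define $\Lambda$ by

$$
\Lambda_s=1,\qquad d\Lambda=-\Lambda_-\frac{dA}{S_-+\Delta A}.
$$

This process is predictable and decreasing, with values in $[0,1]$. It satisfies $\Lambda=\Lambda_-S_-/(S_-+\Delta A)$, so $S_-\,d\Lambda=-\Lambda\,dA$. Integration by parts for a predictable process of finite variation gives

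$$
d(\Lambda S)=\Lambda\,dS+S_-\,d\Lambda=\Lambda\,dN .
$$

Thus $\Lambda S$ is a bounded martingale whose covariation with $M$ is constant. By (F2), $\chi^\epsilon=\Lambda_TS_T$ is orthogonal to $\mathcal K_s$. Moreover,

$$
0\le\chi^\epsilon\le(\psi-\phi)^++\epsilon,\qquad \chi^\epsilon_s=g(\psi_s-\phi_s).
$$

Any weak $L^2$ limit point as $\epsilon\to0$ has the required properties. ∎

For an $\mathcal F_s$-measurable $u$ with values in $[0,1]$, put

$$
\mathsf V(u)=\max\{E[\phi\xi]:\ \phi\in\mathcal A_s,\ \phi_s=u\}.
$$

The set contains $\phi=u$, and the maximum exists by (F1). Call $\phi\in\mathcal A_s$ *$s$-optimal* if $E[\phi\xi]=\mathsf V(\phi_s)$.

Suppose that $\phi^1,\dots,\phi^p$ are $s$-optimal and $(A_i)$ is an $\mathcal F_s$-measurable partition. Then $\sum_i1_{A_i}\phi^i$ is $s$-optimal. Indeed, for a competitor $\psi$, compare $\phi^i$ with $1_{A_i}\psi+1_{A_i^c}\phi^i$ and sum over $i$. We refer to this as *pasting*.

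**Lemma 3 (insertion).** *Let $\phi^-\le\phi^+$ be $s$-optimal, and let $u$ be $\mathcal F_s$-measurable with $\phi^-_s\le u\le\phi^+_s$. There is an $s$-optimal $\phi$ with $\phi^-\le\phi\le\phi^+$ and $\phi_s=u$.*

*Proof.* Take an $s$-optimal $\psi$ with $\psi_s=u$. Lemma 2 gives a test $\chi\le(\psi-\phi^-)^+$ with $\chi_s=u-\phi_s^-$. Then $\psi'=\phi^-+\chi$ and $\psi-\chi$ are tests, with time-$s$ values $u$ and $\phi^-_s$. They satisfy

$$
E[\psi'\xi]+E[(\psi-\chi)\xi]=\mathsf V(u)+\mathsf V(\phi_s^-).
$$

Each term on the left is at most the corresponding term on the right. So $\psi'$ is $s$-optimal, and $\psi'\ge\phi^-$.

Lemma 2 next gives a test $\chi'\le(\phi^+-\psi')^+\le\phi^+-\phi^-$ with $\chi'_s=\phi_s^+-u$. The tests $\phi=\phi^+-\chi'$ and $\psi'+\chi'$ have time-$s$ values $u$ and $\phi^+_s$. The same argument shows that $\phi$ is $s$-optimal, and $\phi^-\le\phi\le\phi^+$. ∎

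### A.2. Proof of Theorem 1

(a) The tests $\phi^0=0$ and $\phi^1=1$ are $s$-optimal. Repeated use of Lemma 3 gives $s$-optimal tests $\phi^u$, indexed by the dyadic $u\in[0,1]$, that increase in $u$ and satisfy $\phi^u_s=u$.

For dyadic $u<1$, the variable $\inf_{v>u}\phi^v$ dominates $\phi^u$ and has the same mean, so the two agree a.s. The right-continuous version of $u\mapsto\phi^u$ is therefore a random distribution function on $[0,1]$. Draw $U$ from it on $\Omega\times[0,1]$, so that

$$
P(U\le u\mid\mathcal F)=\phi^u\qquad\text{for dyadic }u. \tag{3}
$$

By (F3), disclosing $U$ at time $s$ is admissible. Put $O=E[\xi\mid\mathcal F_s\vee\sigma(U)]$.

Fix $z$ and take $\psi$ from Lemma 1. Let $u_k=2^{-k}[2^k\psi_s]$ and $\psi^k=\psi u_k/\psi_s$, with $0/0=0$. Then $\psi^k\in\mathcal A_s$, $\psi^k_s=u_k$ and $\psi^k\to\psi$ a.s. By pasting, $\phi^{u_k}$ is $s$-optimal. Hence

$$
E(O-z)^+\ge E[1\{U\le u_k\}(\xi-z)]=E[\phi^{u_k}(\xi-z)]\ge E[\psi^k(\xi-z)]\to EC_s(z).
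$$

Together with (2), this gives $E[(O-z)^+\mid\mathcal F_s]=C_s(z)$ a.s. Take $\nu_s$ to be the conditional law of $O$ given $\mathcal F_s$.

(b) Necessity follows from (2) at rational $z$ and the equality of conditional means.

For sufficiency we use Theorem 1.3 of Leskelä and Vihola (2017). It states that two probability kernels with finite first moments that are pointwise in convex order admit a measurable kernel of martingale couplings. Apply it to $\lambda$ and $\nu_s$, and disintegrate with respect to $\mathcal F_s$ and the second coordinate.

With an independent uniform $\zeta$, we obtain an $\mathcal F_s\vee\sigma(O,\zeta)$-measurable $F$ that has conditional law $\lambda$ and satisfies $E[O\mid\mathcal F_s\vee\sigma(F)]=F$. Disclosing $F$ is admissible because disclosing $(U,\zeta)$ is. By the tower property, the resulting forecast is $F$.

(c) Taylor's formula gives the mixture representation (Ehm et al., 2016)

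$$
\ell_\varphi(\xi,f)=\int_I\varphi''(z)\big\{(\xi-z)^+-1\{f>z\}(\xi-z)\big\}\,dz,
$$

whose integrand is nonnegative. By (2), $E[1\{f>z\}(\xi-z)]\le EC_s(z)$. By (a), equality holds for $f=O$. Tonelli's theorem and Lemma 1 now give (1) and the equality case. ∎

### A.3. Proof of Theorem 2

Steps 1 and 2 concern a single period $[s,T]$, with $U$ and $O$ as above.

*Step 1: replication.* Put $\mathcal H_t=\mathcal F_t\vee\sigma(O)$ for $t\ge s$. Let $\mathcal K^O$ be the space of gains over $[s,T]$ with bounded $\mathbb H$-adapted positions. We claim that $\xi-O$ lies in its $L^1$-closure.

If not, some bounded $\mathcal H_T$-measurable $\phi$ is orthogonal to $\mathcal K^O$ and has $E[\phi(\xi-O)]\ne0$. Constants are orthogonal to $\mathcal K^O$ and to $\xi-O$, so we may assume $0\le\phi\le1$. Let $A=\{\zeta\le\phi\}$, with $\zeta$ an independent uniform variable. Disclosing $(O,1_A)$ at time $s$ is then admissible.

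The resulting forecast $F$ satisfies $E[F\mid\mathcal H_s]=O$. By (2), it also satisfies $E\sqrt{1+F^2}\le E\sqrt{1+O^2}$. Strict convexity forces $F=O$. Hence $E[\phi(\xi-O)]=E[1_A(F-O)]=0$, a contradiction.

Choose $K^j\in\mathcal K^O$ with $K^j\to\xi-O$ in $L^1$, and let $K^j_t$ be the gain accumulated by time $t$. By Doob's inequality, these continuous martingales are Cauchy uniformly in probability. Hence $\langle K^i-K^j\rangle_T\to0$ in probability. Their positions therefore converge to a predictable $H$, and $K^j_t\to\int_s^tH\,dM$.

In any option-augmented model that contains $\mathbb H$, we have $E[K^j\mid\mathcal G_t]=K^j_t$. It follows that

$$
E[\xi\mid\mathcal G_t]=F_t:=O+\int_s^tH\,dM,\qquad s\le t\le T. \tag{4}
$$

*Step 2: later times.* Fix $t\in[s,T]$ and $z$. Each $\phi^u$ is $t$-optimal, because any $\psi\in\mathcal A_t$ with $\psi_t=\phi_t^u$ belongs to $\mathcal A_s$ and has $\psi_s=u$.

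Take $\psi\in\mathcal A_t$ from Lemma 1 at time $t$. For each $k$, choose $\mathcal F_t$-measurable neighbours $a$ and $b=a+2^{-k}$ in the grid $2^{-k}\mathbb Z\cap[0,1]$ such that $\phi_t^a\le\psi_t\le\phi_t^b$. Pasting and Lemma 3 give a $t$-optimal $\chi$ with $\phi^a\le\chi\le\phi^b$ and $\chi_t=\psi_t$. In particular, $E[\chi(\xi-z)]\ge EC_t(z)$.

With $0/0=0$, define

$$
\tilde\chi=1\{U\le a\}+1\{a<U\le b\}\,\frac{\chi-\phi^a}{\phi^b-\phi^a}\ \in[0,1].
$$

For every grid point $u$, (3) gives

$$
E[\tilde\chi\,1\{U\le u\}\mid\mathcal F]=\phi^u1\{u\le a\}+\chi1\{u\ge b\}\ \in\mathcal A_t .
$$

So $\tilde\chi$ is orthogonal to the span $\mathcal L_k$ of the variables $1\{U\le u\}K$, with $u$ in the grid and $K\in\mathcal K_t$. Taking $u=1$ shows that $E[\tilde\chi\mid\mathcal F]=\chi$. Consequently,

$$
EC_t(z)\le E[\tilde\chi(\xi-z)]\le E(F_t-z)^++\operatorname{dist}_{L^1}(\xi-F_t,\mathcal L_k).
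$$

The spaces $\mathcal L_k$ increase. By martingale convergence, the closure of their union contains every gain over $[t,T]$ with bounded positions adapted to $\mathcal F_\cdot\vee\sigma(U)$. It therefore contains $\xi-F_t=\lim_j(K^j-K^j_t)$. Letting $k\to\infty$ and using (2) at time $t$, we get $E[(F_t-z)^+\mid\mathcal F_t]=C_t(z)$.

*Step 3: all days.* For each $n$, construct the nested tests $\phi^{n,u}$ for $\xi_n$ on $[n-1,n]$. Draw the variables $U_n$ as in (3), conditionally independently given $\mathcal F$. Put $O_{n-1}=E[\xi_n\mid\mathcal F_{n-1}\vee\sigma(U_n)]$. For dyadic $u_1,\dots,u_p$,

$$
\Phi:=P(U_1\le u_1,\dots,U_p\le u_p\mid\mathcal F)=\prod_{j\le p}\phi^{j,u_j}.
$$

Let $K$ be a gain over $[n-1,n]$. For $n\le p$, successive conditioning and (F1) give

$$
E[\Phi K]=\prod_{n<j\le p}u_j\cdot E\Big[\phi^{n,u_n}K\prod_{j<n}\phi^{j,u_j}\Big]=0 .
$$

For $n>p$ the expectation also vanishes, since $\Phi$ is $\mathcal F_{n-1}$-measurable. By (F3), disclosing $(U_n)$ at time $0$ is admissible. The smaller filtration $\mathbb G$ is then also option-augmented.

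Since $E[\Phi\mid\mathcal F_0]=\prod_ju_j$, the $U_n$ are i.i.d. uniform and independent of $\mathcal F_0$. Since $B$ is a Brownian motion after the disclosure, it is independent of $\mathcal F_0\vee\sigma(U_1,U_2,\dots)$. Part (c) follows from (4), and part (b) from Step 2. ∎

### A.4. Proof of Theorem 3

(a) If $\nu_s$ is a point mass, then $O=E[\xi\mid\mathcal F_s]$, and (4) gives the representation with an $\mathbb F$-predictable $H$. Conversely, by localization, an integral $\int_s^TH\,dM$ that is an $\mathbb F$-martingale lies in the $L^1$-closure of $\mathcal K_s$. Its conditional mean given $\mathcal G_s$ is therefore zero in every option-augmented model.

(b) An $\mathcal F_T$-measurable $Y$ is $\mathcal G_s$-measurable in some option-augmented model if and only if its disclosure is admissible. By (F3) and Definition 1, this holds if and only if $E[g(Y)K]=0$ for all $g$ and $K$. Take $Y=\xi$.

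(c) In every option-augmented model, $E[\Pi\mid\mathcal G_s]=0$ and $E[\Pi L]=0$. The MSE of its forecast is therefore

$$
E\Pi^2+E\big(L-E[L\mid\mathcal G_s]\big)^2 .
$$

The minimum over models is attained, by Theorem 1. Now apply the criterion in (b) with $Y=L$.

(d) Write $K=\int_s^Th\,dB$, so that $\|K\|_{L^2}^2=E\int_s^Th_r^2dr$. Then

$$
E\big|E[K\mid\mathcal G_s]\big|\le\bar\theta\,E\int_s^T|h_r|dr\le\bar\theta\sqrt{T-s}\,\|K\|_{L^2}.
$$

Combine this with $(E[\xi\mid\mathcal G_s]-z)^+\le E[(\xi-z-K)^+\mid\mathcal G_s]+|E[K\mid\mathcal G_s]|$. ∎

### A.5. Proof of Theorem 4

(a) All the random distributions in the recursion have integrable first absolute moments, by Jensen's inequality. We use the standard identity

$$
Q_\lambda(u):=\int_{1-u}^1q_\lambda(v)dv=\inf_{z\in\mathbb Q}\{zu+c_\lambda(z)\},\qquad 0\le u\le1 .
$$

Let $F$ be the forecast of an $m$-period model, and put $\phi=P(F>z_0\mid\mathcal F_T)$. Since $\varepsilon_j$ is independent of $\mathcal G_{t_{j-1}}$, we have $E[\phi\mid\mathcal I_j]=\phi_{t_{j-1}}$. We prove by backward induction that

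$$
E[\phi\xi\mid\mathcal F_{t_j}]\le Q_{\lambda_j}(\phi_{t_j}).
$$

For $j=m$ this is an equality. Suppose it holds for $j$. Bound the right side by $z\phi_{t_j}+c_{\lambda_j}(z)$, condition on $\mathcal I_j$, and take the infimum over rational $z$. This gives $E[\phi\xi\mid\mathcal I_j]\le Q_{\bar\lambda_j}(\phi_{t_{j-1}})$. Conditioning on $\mathcal F_{t_{j-1}}$ gives the claim for $j-1$.

At $j=0$ we obtain

$$
E[(F-z_0)^+\mid\mathcal F_s]\le Q_{\lambda_0}(\phi_s)-z_0\phi_s\le c_{\lambda_0}(z_0).
$$

Both conditional means equal $E[\xi\mid\mathcal F_s]$, so the upper bound follows.

For attainment, take independent uniform variables $\zeta_1,\dots,\zeta_m$, independent of $\mathcal F$, and set $Y_m=\xi$. Suppose that $Y_j$ has conditional law $\lambda_j$ given $\mathcal F_{t_j}$. It then has conditional law $\bar\lambda_j$ given $\mathcal I_j$. Its randomized rank

$$
R_j=\bar\lambda_j\big((-\infty,Y_j)\big)+\zeta_j\bar\lambda_j(\{Y_j\})
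$$

is uniform and independent of $\mathcal I_j$, and $Y_j=q_{\bar\lambda_j}(R_j)$. Set $Y_{j-1}=q_{\lambda_{j-1}}(R_j)$, which has conditional law $\lambda_{j-1}$ given $\mathcal F_{t_{j-1}}$. Define

$$
\mathcal G_{t_{j-1}}=\mathcal F_{t_{j-1}}\vee\sigma(R_j,\zeta_1,\dots,\zeta_{j-1}),\qquad
\mathcal G_T=\mathcal F_T\vee\sigma(\zeta_1,\dots,\zeta_m).
$$

These $\sigma$-fields increase, because $Y_j$, and hence $R_j$, is $\mathcal G_{t_j}$-measurable. Moreover, $\mathcal F_{t_{j-1}}$, $\varepsilon_j$, $R_j$ and $(\zeta_1,\dots,\zeta_{j-1})$ are independent. So this is an $m$-period model, and $E[Y_j\mid\mathcal G_{t_{j-1}}]=Y_{j-1}$. Its forecast is $Y_0$.

(b) Every option-augmented model is a $km$-period model, and every $km$-period model is an $m$-period model. This proves the ordering.

Fix $z$, and put $\psi^m=P(Y_0>z\mid\mathcal F_T)$ for the model just constructed. Then $Ec_{\nu^{(m)}}(z)=E[\psi^m(\xi-z)]$.

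Let $s\le r<v\le T$, and let $H$ be bounded and $\mathcal F_r$-measurable. Round $r$ and $v$ up to grid points $r_m$ and $v_m$. Then $E[\psi^mH(B_{v_m}-B_{r_m})]=0$, and $B_{v_m}-B_{r_m}\to B_v-B_r$ in $L^2$. Every weak limit point $\psi$ of $(\psi^m)$ is thus orthogonal to the elementary integrals of $B$ over $[s,T]$, so $\psi\in\mathcal A_s$.

As in Lemma 1, $E[\psi(\xi-z)]\le EC_s(z)$. Hence $\limsup_mEc_{\nu^{(m)}}(z)\le EC_s(z)$. Since $c_{\nu^{(m)}}(z)\ge C_s(z)$, the convergence holds in $L^1$. ∎

### A.6. Proof of Theorem 5

Up to null sets, an $\mathcal F_r$-measurable position is a function of the increments before any rational time $r'>r$. It can thus be approximated in $L^2$ by the positions of Section 4.4. By the Cauchy–Schwarz inequality and the $L^2$-continuity of $M$, the set $\{K^l\}$ is dense in $\mathcal K_0$ for the $L^1$ norm. Hence

$$
c(z):=EC_0(z)=\inf_lE(\xi_1-z-K^l)^+ .
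$$

Let $C$ denote constants free of $n,m,k$. We have $\|\hat\mu-\mu\|_{L^2}\le C(\delta_m+n^{-1/2})$. The bounds imposed on $K^l$ give, for $l\le k$,

$$
E|\hat K_i^l-K_i^l|\le Ck^3(\delta_m+n^{-1/2}),\qquad\|K_i^l\|_{L^2}\le Ck^2 .
$$

Replacing $(RV_i,\hat K_i^l)$ by $(\xi_i,K_i^l)$ therefore changes $\hat D(z)$ by at most $Ck^4(\delta_m+n^{-1/2})$ in $L^1$. It remains to study

$$
c_n(z)=\min_{l\le k}\frac1n\sum_{i=1}^n(\xi_i-z-K_i^l)^+ .
$$

The ergodic theorem, applied for each fixed $l$, gives $\limsup c_n(z)\le c(z)$ a.s.

For the lower bound, take $\psi$ from Lemma 1, and let $\psi^{(i)}$ be its shift to day $i$. Then

$$
c_n(z)\ge\frac1n\sum_{i=1}^n\psi^{(i)}(\xi_i-z)-\sum_{l\le k}\Big|\frac1n\sum_{i=1}^n\psi^{(i)}K_i^l\Big| .
$$

The first term tends to $c(z)$ a.s. By (F1), the variables $\psi^{(i)}K_i^l$ are martingale differences in $i$, so the second term has mean at most $Ck^3n^{-1/2}$. The ergodic theorem also applies to the unhedged average in $\hat D$. Thus $\hat D(z)\to D_0(z)$ in probability.

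For $z\ge0$ we have $0\le\hat D(z)\le n^{-1}\sum_i(RV_i-z)^+$, which is bounded in $L^2$ uniformly in $z$. Hence $E\int_0^R|\hat D-D_0|dz\to0$ for each $R$. Finally,

$$
E\int_R^\infty(\hat D+D_0)\,dz\le 2E\big[\{(\xi_1-R)^+\}^2\big]+\delta_m^2 .
$$

Letting $R\to\infty$ completes the proof. ∎

### A.7. Proofs of Propositions 1 and 2

*Proposition 1.* Disclosing the path of $S$ is admissible, and it gives the forecast $\int_0^TS_tdt$. By (2), $C_0(z)\ge E(\int_0^TS_tdt-z)^+$.

For the converse, put $\mathcal E_t=\exp(\beta B_t-\beta^2t/2)$ and $y_t=\mathcal E_t(z-\int_0^tS_rdr)$. Then $dy_t=-\sigma_t^2dt+\beta y_tdB_t$, so

$$
\xi-z-\int_0^T\beta y_t\,dB_t=\mathcal E_T\Big(\int_0^TS_tdt-z\Big).
$$

By independence, $E\sup_{t\le T}|y_t|<\infty$. The stochastic integral is therefore a martingale, and it lies in the $L^1$-closure of $\mathcal K_0$. Taking positive parts and using independence again gives $C_0(z)\le E(\int_0^TS_tdt-z)^+$. ∎

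*Proposition 2.* With $w_t=\gamma\int_t^Te^{-b(r-t)}dr$, we have

$$
\xi-E\xi=\int_0^Tw_t\sqrt{V_t}\,\big(\rho\,dB_t+\sqrt{1-\rho^2}\,dW_t\big).
$$

So $\operatorname{Var}(\xi)=\int_0^Tw_t^2EV_t\,dt$ and $E\Pi^2=\rho^2\operatorname{Var}(\xi)$. Theorem 3(c) gives the upper bound.

Disclosing $W$ is admissible. Projecting the resulting forecast on $\int_0^Tw_tE\sqrt{V_t}\,dW_t$ gives

$$
\operatorname{Var}(O)\ge(1-\rho^2)\int_0^Tw_t^2\big(E\sqrt{V_t}\big)^2dt .
$$

By Hölder's inequality, $(E\sqrt{V_t})^2\ge(EV_t)^3/EV_t^2$. Since $EV_t\ge e^{-b(t-r)}EV_r$ for $r\le t$,

$$
\operatorname{Var}(V_t)=\gamma^2\int_0^te^{-2b(t-r)}EV_r\,dr\le\gamma^2T\,EV_t\le\frac{\gamma^2Te^{bT}}{V_0}(EV_t)^2 .
$$

These three inequalities give the lower bound. ∎
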